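# On the predictive power of indefinite Gaussian kernels on manifolds

Claude

*Autonomous unpublished manuscript*

**Abstract.** On a curved manifold the geodesic Gaussian kernel $e^{-\lambda d^2}$ need not be positive definite, so the usual theory of kernel methods does not cover it. Feragen and Hauberg gave evidence that some bandwidths make a random kernel matrix positive definite and still predict well. We determine how well. For ridge regression of an $H^s$ function from $n$ samples on a closed, analytic, non-flat $m$-manifold, the best risk over such bandwidths is $n^{-\min\{1/2,\,2s/(2s+m)\}}$ up to logarithms. Without the restriction, the same estimator attains the minimax rate $n^{-2s/(2s+m)}$ for every $s>0$, and the support vector machine is universally consistent at every KKT point. These two guarantees hold for $e^{-\lambda D}$ whenever $D$ is a smooth, non-degenerate, symmetric divergence. They follow from a multiplicative comparison with the heat kernel.

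## 1 Introduction

### 1.1 Motivation

Shapes, covariance matrices and probability distributions often come with a natural dissimilarity $D$ but no natural inner product. A common practice is to substitute $D$ for the squared Euclidean distance in the Gaussian kernel,
$$K_\lambda(x,y):=e^{-\lambda D(x,y)},$$
and to run a standard kernel method [4, 16, 21]. The resulting matrices may be indefinite. For the squared geodesic distance of a complete Riemannian manifold, $K_\lambda$ is positive definite for all $\lambda$ only in Euclidean space [11]. On many manifolds it is positive definite for no $\lambda$ [6, 20].

In a COLT 2016 open problem, Feragen and Hauberg [10] proposed a way around this obstruction. They reported ranges of bandwidths in which the matrix of a finite sample is likely to be positive definite while the kernel retains predictive power, and they formulated conjectures about this probability. We study the statistical side of their problem. How accurately can one learn at a bandwidth where the matrix is positive definite? Is anything lost by ignoring positive definiteness altogether?

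### 1.2 Contributions

We answer the second question under the following assumption, where $\mathcal M$ is a smooth, closed, connected manifold of dimension $m$.

**Assumption 1 (Smooth symmetric divergence).** The function $D:\mathcal M\times\mathcal M\to[0,\infty)$ is continuous and symmetric, vanishes exactly on the diagonal, and is smooth near the diagonal. The form $g_x:=\frac12\mathrm{Hess}_xD(x,\cdot)$ is positive definite for all $x$.

We show that, after normalization and an arbitrarily small polynomial ridge, every Gram matrix of $K_\lambda$ lies within a factor $1\pm O(\lambda^{-1}\log^2\lambda)$ of the corresponding heat kernel matrix (Corollary 3.1). Ridge regression with the unmodified kernel is then minimax optimal for every Sobolev smoothness (Theorem 3.2). The support vector machine, whose training problem may now be non-convex, is universally consistent whichever KKT point the solver returns (Theorem 3.3).

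We answer the first question in the following model.

**Assumption 2 (Analytic curved model).** The manifold $(\mathcal M,g)$ is real analytic and not flat, $D$ is its squared geodesic distance, and the sampling density is bounded above and away from zero.

Here the bandwidths that give positive semidefinite matrices attain the minimax rate when $s<m/2$. For smoother targets their risk stalls at $n^{-1/2}$, up to logarithms (Theorem 4.1). Insisting on positive definiteness therefore costs a power of $n$ whenever $s>m/2$.

Section 2 fixes notation and reviews earlier work. Sections 3 and 4 contain the results under Assumptions 1 and 2, and Section 5 gives examples. The longer proofs are in the appendices.

## 2 Preliminaries

Assumption 1 is in force throughout. Constants $c,C>0$ may change from line to line, and do not depend on $n$, $\lambda$, the ridge or the sample.

| Symbol | Meaning |
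|---|---|
| $d$, $\Delta\ge0$ | geodesic distance and Laplace–Beltrami operator of $g$ |
| $P_t=e^{-t\Delta}$, $p_t$ | heat semigroup and heat kernel |
| $t$, $k_t$ | $t=1/(4\lambda)$ and $k_t=(4\pi t)^{-m/2}K_\lambda$ |
| $E_\Lambda$, $\Pi_\Lambda$ | span of the eigenfunctions with eigenvalue at most $\Lambda$, and its projector |
| $H^s$ | Sobolev space with norm $\Vert(1+\Delta)^{s/2}\cdot\Vert_{L^2}$ |
| $[k]$ | Gram matrix $(k(x_i,x_j))_{i,j\le n}$ of a kernel $k$ |
| $\nu$ | law of the inputs |

*Table 1: Notation.*

### 2.1 Construction of the estimators

Let $(x_i,y_i)_{i\le n}$ be i.i.d. with $x_i\sim\nu$ and $|y_i|\le1$. Write $\mathrm{clip}$ for the projection onto $[-1,1]$.

**Definition 2.1 (Ridge regression).** For $r\ge0$, set
$$\hat f_{\lambda,r}(x):=\mathrm{clip}\sum_i\alpha_iK_\lambda(x,x_i),\qquad \alpha=([K_\lambda]+rI)^{-1}y.$$
Fix $s>0$ and $L\ge\mathrm{vol}(\mathcal M)^{1/2}$. The risk is
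$$\mathcal R_n(\lambda,r):=\sup\ \mathbb E\|\hat f_{\lambda,r}-f\|_{L^2(\nu)}^2,$$
where the supremum runs over conditional laws of $y$ whose mean $f$ satisfies $\|f\|_{H^s}\le L$. We set $\mathcal R_n=\infty$ if the matrix is singular with positive probability.

If the density of $\nu$ is bounded below on some ball, every estimator has risk at least $cn^{-2s/(2s+m)}$. This is Stone's lower bound [26], applied in one chart with binary responses.

**Definition 2.2 (KKT points).** Let $y_i\in\{\pm1\}$ and fix a box constraint $U>0$. A function $f=\sum_i\beta_iy_iK_\lambda(\cdot,x_i)+\beta_0$ is a KKT point of the support vector machine if, for all $1\le i\le n$,
$$0\le\beta_i\le U,\qquad \sum_{j=1}^n\beta_jy_j=0,\qquad U(1-y_if(x_i))_+=\beta_i(1-y_if(x_i)).$$
Every local solution of the usual dual program yields such a point.

### 2.2 The heat kernel

Put $\gamma_t:=(4\pi t)^{-m/2}e^{-d^2/4t}$. There are smooth functions $u_j$ near the diagonal, with $u_0=1+O(d^2)$, such that for every $J$,
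$$p_t=\gamma_t\sum_{j<J}t^ju_j+O(t^{J-m/2})\tag{1}$$
uniformly near the diagonal. Away from the diagonal, $p_t$ is smaller than every power of $t$ [1, Theorem 2.30]. Together with the spectral theorem, this gives, for $t\le1\le\Lambda$ and $a,l\ge0$,
$$d^{\,l}p_t\le Ct^{(l-m)/2},\qquad \|P_t\delta_x\|_{H^a}\le Ct^{-a/2-m/4},\qquad \dim E_\Lambda\le C\Lambda^{m/2}.\tag{2}$$

We also use Xu's estimate [27, Proposition 3.1]:
$$|D-d^2|\le Cd^4.\tag{3}$$
It holds because, along a unit-speed geodesic $\sigma$, the function $h\mapsto D(\sigma(-h/2),\sigma(h/2))$ is smooth and even near $0$, with leading term $h^2$.

### 2.3 Related work

Li [20] proved that the geodesic Gaussian kernel is never positive definite on closed manifolds that are not simply connected, and asked for a quantitative account of the scales involved. Da Costa et al. [6] treated symmetric spaces, with some low-dimensional cases checked numerically. They also showed that, on hyperbolic spaces, its spherical transform is nonnegative on any fixed frequency range once $\lambda$ is large. Gimperlein, Goffeng and Louca [14] analyzed $e^{-\lambda d}$ as an elliptic pseudodifferential operator. The Gaussian symbol decays too quickly for such an ellipticity argument.

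Optimal or nearly optimal rates are known for positive definite kernels, including Euclidean Gaussians [9, 17], heat kernels [3] and Riemannian Matérn kernels [24]. Indefinite kernels are commonly handled by modifying the spectrum [5] or by working with indefinite inner products [15, 23]. We do not know of an earlier minimax guarantee for ordinary ridge regression with the geodesic Gaussian kernel on a curved manifold, or of a lower bound on the cost of requiring positive definiteness.

Our leave-one-out argument adapts that of [13, 22]. Appendix B.2 uses approximate Bergman projections and contour shifts in the tradition of [2, 25]. Deducing positivity of high powers of a kernel from Bergman kernels goes back to Catlin and D'Angelo [7].

## 3 Approximation of the heat kernel and rates of learning

Estimate (3) shows that $k_t$ and $p_t$ are close entry by entry. This does not control the small eigenvalues of their Gram matrices, which matter when the target is smooth. The next theorem does. Write $e_x:=P_{t/2}\delta_x$, so that $p_t(x,y)=\langle e_x,e_y\rangle_{L^2}$.

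**Theorem 3.1.** *For every $A>0$ there are $b\ge1$ and $C$ such that the following holds for all small $t$. Let $\Lambda=bt^{-1}\log(1/t)$ and $\Pi=\Pi_\Lambda$. There is a symmetric operator $S_t$ on $E_\Lambda$ with $\|S_t-I\|\le Ct\log^2(1/t)$ such that the kernel*
$$q_t(x,y):=\langle\Pi e_x,S_t\Pi e_y\rangle$$
*satisfies $\|k_t-q_t\|_\infty\le t^A$. Also $|p_t(x,y)-\langle\Pi e_x,\Pi e_y\rangle|\le t^A$ for all $x,y$.*

In particular, $q_t$ is positive semidefinite. Its reproducing kernel Hilbert space is $E_\Lambda$, with a norm satisfying
$$\|u\|_{q_t}^2\le2\|e^{t\Delta/2}u\|_{L^2}^2.\tag{4}$$
An $n\times n$ matrix with entries bounded by $t^{A+1}$ has norm at most $nt^{A+1}$. Applying the theorem with $A+1$ therefore gives the following.

**Corollary 3.1.** *For every $A>0$ there is $C$ such that, for all small $t$, all $n$, all $x_1,\dots,x_n\in\mathcal M$ and all $\rho\ge nt^A$,*
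$$(1-\delta)([p_t]+\rho I)\preceq[k_t]+\rho I\preceq(1+\delta)([p_t]+\rho I),\qquad\delta=Ct\log^2(1/t).$$

To prove Theorem 3.1, we move entrywise multipliers between the two halves of the heat semigroup. For an operator $B$, write $\langle B\rangle(x,y):=\langle e_x,Be_y\rangle$. Let $\mathcal B_l$ be the set of finite sums $\sum_{j\ge0}t^jB_j$, where $B_j$ is a differential operator, independent of $t$, of order at most $\min(j,2j-l)$. A negative order means $B_j=0$.

**Lemma 3.1.** *Let $a\in C^\infty(\mathcal M\times\mathcal M)$ satisfy $|a|\le Cd^{\,l}$ for an integer $l\ge0$. For every $A$ there is $B\in\mathcal B_l$ such that $a\,p_t=\langle B\rangle+O(t^A)$ uniformly.*

On $E_\Lambda$, elements of $\mathcal B_l$ have norm $O((t\log(1/t))^{l/2})$. By (3), the multiplier $(D-d^2)/t$ thus contributes $t\log^2(1/t)$. The proofs of the lemma, of Theorem 3.1 and of the next two theorems are in Appendix A.

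**Theorem 3.2 (Regression).** *Suppose that $\nu$ has a bounded density, and fix $\varepsilon>0$. For large $n$ and $n^\varepsilon\le\lambda\le n^{2/m}$, the matrix $[K_\lambda]+n^{-3}I$ is positive definite for every sample, and*
$$\mathcal R_n(\lambda,n^{-3})\le C\left((\lambda\log\lambda)^{-s}+\frac{(\lambda\log\lambda)^{m/2}}{n}\right).$$
*In particular, $\lambda=n^{2/(2s+m)}/\log n$ gives risk $O(n^{-2s/(2s+m)})$.*

**Theorem 3.3 (Classification).** *Fix $U>0$ and $0<a<2/m$, and let $\lambda=n^a$. For every distribution on $\mathcal M\times\{\pm1\}$ and every measurable choice of KKT points $f_n$, the expected error of $\mathrm{sign}f_n$ converges to the Bayes error.*

**Remark 3.1.** These results also cover data in a compact subset $X$ of a connected open manifold carrying a divergence as in Assumption 1. Double a connected compact smooth domain containing $X$ in its interior, and let $\iota$ embed the double in a Euclidean space. Choose a smooth $\chi$ with values in $[0,1]$, equal to $1$ on $X$ and supported inside the domain, and put $\theta=(1-\chi)(\iota,1)$. Then $\chi(x)\chi(y)D(x,y)+|\theta(x)-\theta(y)|^2$ satisfies Assumption 1 and equals $D$ on $X\times X$.

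## 4 Application to positive definite bandwidths

Call $\lambda>0$ *admissible* at sample size $n$ if $\mathbb P([K_\lambda]\succeq0)\ge1/2$, and define
$$\mathcal R_n^+:=\inf\{\mathcal R_n(\lambda,r):\lambda\text{ admissible},\ r\ge0\}.$$

**Theorem 4.1.** *Under Assumption 2, for every $s>0$ and all large $n$,*
$$c\max\{n^{-\frac{2s}{2s+m}},\,n^{-1/2}\}\le\mathcal R_n^+\le C\max\{n^{-\frac{2s}{2s+m}},\,n^{-1/2}\log^mn\}.$$
*The upper bound is attained at a bandwidth for which $[K_\lambda]\succ0$ with probability tending to one.*

We first locate the admissible bandwidths and then bound their risk from below.

### 4.1 The admissible range

**Proposition 4.1.** *Under Assumption 2 there is $c>0$ such that, with probability tending to one, $[K_\lambda]$ has a negative eigenvalue for every $0<\lambda\le cn^{1/m}$.*

**Proposition 4.2.** *Suppose that $\mathcal M$ is analytic, $D$ is analytic near the diagonal, and $\nu$ has a bounded density. There is $C$ such that, with probability tending to one, $[K_\lambda]\succ0$ for every $\lambda\ge Cn^{1/m}\log n$.*

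Both are proved in Appendix B. A ball of radius $\lambda^{-1/2}$ holds about $\bar n:=n\lambda^{-m/2}$ sample points. Proposition 4.1 thus limits an admissible kernel to $O(\sqrt n)$ neighbors.

### 4.2 The risk at narrow bandwidths

**Lemma 4.1.** *Under Assumption 2, for each $c_0>0$ there is $c>0$ such that $\mathcal R_n(\lambda,r)\ge cn^{-1/2}$ for large $n$, all $\lambda\ge c_0n^{1/m}$ and all $r\ge0$.*

*Proof.* Let the $y_i$ be signs with mean $f\equiv1/2$, independent of the inputs, and let $x\sim\nu$ be a test point. Write $K=[K_\lambda]$, $k=(K_\lambda(x,x_i))_i$ and $w=(K+rI)^{-1}k$. Given the inputs, $Z=\langle w,y\rangle-\frac12$ satisfies
$$\mathbb EZ^2=\tfrac14\big(1-\textstyle\sum_iw_i\big)^2+\tfrac34|w|^2,\qquad \mathbb EZ^4\le C(\mathbb EZ^2)^2.$$
The clipped error is at least $\min(|Z|,\frac12)$, so the Paley–Zygmund inequality gives
$$\mathcal R_n\ge c\,\mathbb E\min\big\{1,\ (1-\textstyle\sum_iw_i)^2+|w|^2\big\}.\tag{5}$$

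The number of inputs within $\lambda^{-1/2}$ of $x$ is binomial with mean at least $c\bar n$. Hence $|k|^2\ge c(1+\bar n)$ with probability at least $c\min(1,\bar n)$. Next, expand $|Kk|^2=\sum_{i,j,l}k_jK_{ji}K_{il}k_l$. Integrating along a spanning tree rooted at $x$, a term with $p$ distinct indices has mean $O(\lambda^{-pm/2})$. Thus $\mathbb E|Kk|^2\le C(\bar n+\bar n^3)$.

By Markov's inequality, the bounds $|k|^2\ge c(1+\bar n)$ and $|Kk|^2\le C(1+\bar n)^3$ hold together with probability at least $c\min(1,\bar n)$. Since $|k|^2=\langle(K+rI)k,w\rangle\le(|Kk|+r|k|)|w|$, (5) yields
$$\mathcal R_n\ge\frac{c\,\bar n}{(1+\bar n+r)^2}.\tag{6}$$

*Case $\bar n\ge n^{-1/4}$.* By Bernstein's inequality, with probability at least $\frac12$, the sum $|k|_1$ and all row sums of $K$ are at most $B:=C(\bar n+\log n)$. If $r\ge5B$, then $|w|_1\le B/(r-B)\le\frac14$ on this event, and (5) gives $\mathcal R_n\ge c$. If $r<5B$, then (6) suffices, because $n^{-1/4}\le\bar n\le C\sqrt n$.

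*Case $\bar n<n^{-1/4}$.* Let $h_i=\sum_{j\ne i}K_{ij}$. Summing the equations for $w$ gives $(1+r)\sum_iw_i=|k|_1-\langle h,w\rangle$. We have $\mathbb E|k|_1\le C\bar n$ and $\mathbb E|h|^2\le Cn\bar n$. So, with probability at least $\frac12$,
$$\textstyle\sum_iw_i\le\frac14+C\sqrt{n\bar n}\,|w|/(1+r).$$
By (5), $\mathcal R_n\ge c\min\{1,(1+r)^2/(n\bar n)\}$. If the minimum equals $1$ we are done. Otherwise, multiplying by (6) gives $\mathcal R_n^2\ge c/n$. ∎

*Proof of Theorem 4.1.* By Proposition 4.1, every admissible $\lambda$ exceeds $cn^{1/m}$. Lemma 4.1 and Stone's bound then give the lower estimate. For the upper estimate, apply Proposition 4.2 and Theorem 3.2 with $\lambda=\max\{n^{2/(2s+m)}/\log n,\ Cn^{1/m}\log n\}$. ∎

## 5 Examples

### 5.1 Geodesic distances

Take uniform inputs on $\mathbb S^2$ and $s=2$. The geodesic Gaussian kernel with $\lambda=n^{1/3}/\log n$ and ridge $n^{-3}$ has the optimal risk $O(n^{-2/3})$. Its matrix before the ridge is indefinite with probability tending to one, and every admissible bandwidth has risk at least $cn^{-1/2}$.

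By Remark 3.1, Theorems 3.2 and 3.3 also apply to compactly supported data in hyperbolic space, or in the positive definite matrices with the affine-invariant metric.

### 5.2 Other divergences

For a minimal exponential family with log-partition function $F$, the symmetrized Kullback–Leibler divergence is $\langle\theta-\theta',\nabla F(\theta)-\nabla F(\theta')\rangle$. Remark 3.1 applies to compact sets of interior parameters, which covers the kernel of [21] on these families. The Sinkhorn divergence satisfies Assumption 1 on the smoothly parametrized particle systems of [27, Lemma 4.1 and Proposition 4.2].

Some regularity at the diagonal is needed in Theorem 3.1. Let $D$ be the squared $\ell^1$ distance on the flat two-torus, and take the corners of an axis-parallel square of side $a$, where $e^{-\lambda a^2}=3/4$. For all large $\lambda$, their Gram matrix has the eigenvalue $1-\frac32+(\frac34)^4<-0.18$.

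## 6 Conclusion and future work

The indefiniteness of a Gaussian kernel built from a smooth symmetric divergence is smaller than every power of the bandwidth, and it does not affect the minimax rate. For geodesic kernels on analytic curved manifolds, removing it by narrowing the bandwidth limits the rate to about $n^{-1/2}$.

Theorem 4.1 leaves a logarithmic gap for $s\ge m/2$, and its lower bound concerns deterministic choices of $(\lambda,r)$. Our constants depend on the manifold in an unspecified way. Tracking that dependence would show how much of this picture survives in high dimension.

## References

1. N. Berline, E. Getzler, M. Vergne. *Heat Kernels and Dirac Operators*. Springer, 1992.
2. R. Berman, B. Berndtsson, J. Sjöstrand. A direct approach to Bergman kernel asymptotics for positive line bundles. *Ark. Mat.*, 2008.
3. I. Castillo, G. Kerkyacharian, D. Picard. Thomas Bayes' walk on manifolds. *Probab. Theory Related Fields*, 2014.
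4. O. Chapelle, P. Haffner, V. Vapnik. Support vector machines for histogram-based image classification. *IEEE Trans. Neural Networks*, 1999.
5. Y. Chen, E. Garcia, M. Gupta, A. Rahimi, L. Cazzanti. Similarity-based classification: concepts and algorithms. *JMLR*, 2009.
6. N. Da Costa, C. Mostajeran, J.-P. Ortega, S. Said. Invariant kernels on Riemannian symmetric spaces: a harmonic-analytic approach. arXiv:2310.19270.
7. D. Catlin, J. D'Angelo. An isometric imbedding theorem for holomorphic bundles. *Math. Res. Lett.*, 1999.
8. A. Blumer, A. Ehrenfeucht, D. Haussler, M. Warmuth. Learnability and the Vapnik–Chervonenkis dimension. *J. ACM*, 1989.
9. M. Eberts, I. Steinwart. Optimal regression rates for SVMs using Gaussian kernels. *Electron. J. Stat.*, 2013.
10. A. Feragen, S. Hauberg. Open problem: Kernel methods on manifolds and metric spaces. What is the probability of a positive definite geodesic exponential kernel? *COLT*, 2016.
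11. A. Feragen, F. Lauze, S. Hauberg. Geodesic exponential kernels: when curvature and linearity conflict. *CVPR*, 2015.
12. Yu. Brudnyi, M. Ganzburg. On an extremal problem for polynomials in $n$ variables. *Math. USSR Izv.*, 1973.
13. J. Forster, M. Warmuth. Relative expected instantaneous loss bounds. *J. Comput. System Sci.*, 2002.
14. H. Gimperlein, M. Goffeng, N. Louca. Semiclassical analysis of a nonlocal boundary value problem related to magnitude. arXiv:2201.11357.
15. B. Haasdonk. Feature space interpretation of SVMs with indefinite kernels. *IEEE TPAMI*, 2005.
16. B. Haasdonk, C. Bahlmann. Learning with distance substitution kernels. *DAGM*, 2004.
17. T. Hamm, I. Steinwart. Adaptive learning rates for support vector machines working on data with low intrinsic dimension. *Ann. Statist.*, 2021.
18. L. Hörmander. $L^2$ estimates and existence theorems for the $\bar\partial$ operator. *Acta Math.*, 1965.
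19. B. Levin. *Distribution of Zeros of Entire Functions*. AMS, 1964.
20. S. Li. Gaussian kernels on non-simply-connected closed Riemannian manifolds are never positive definite. arXiv:2303.06558.
21. P. Moreno, P. Ho, N. Vasconcelos. A Kullback–Leibler divergence based kernel for SVM classification in multimedia applications. *NIPS*, 2003.
22. J. Mourtada, T. Vaškevičius, N. Zhivotovskiy. Distribution-free robust linear regression. *Math. Stat. Learn.*, 2021.
23. C. Ong, X. Mary, S. Canu, A. Smola. Learning with non-positive kernels. *ICML*, 2004.
24. P. Rosa, V. Borovitskiy, A. Terenin, J. Rousseau. Posterior contraction rates for Matérn Gaussian processes on Riemannian manifolds. *NeurIPS*, 2023.
25. O. Rouby, J. Sjöstrand, S. Vũ Ngọc. Analytic Bergman operators in the semiclassical limit. *Duke Math. J.*, 2020.
26. C. Stone. Optimal global rates of convergence for nonparametric regression. *Ann. Statist.*, 1982.
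27. L. Xu. On the convergence of graph Laplacians with a symmetric divergence. arXiv:2607.05892.

## A Proofs for Section 3

*Proof of Lemma 3.1.* The classes $\mathcal B_l$ decrease with $l$ and are closed under adjoints. They satisfy $\mathcal B_l\mathcal B_{l'}\subset\mathcal B_{l+l'}$, and $fB-Bf\in\mathcal B_{l+1}$ for $B\in\mathcal B_l$ and $f\in C^\infty(\mathcal M)$. The iterated commutator $\mathrm{ad}_\Delta^kf$ has order at most $k$, so $t^k\mathrm{ad}_\Delta^kf\in\mathcal B_k$.

Expand $\tau\mapsto P_\tau fP_{t/2-\tau}u$ around $\tau=t/2$ and evaluate at $\tau=0$. For smooth $u$, this gives
$$\|fP_{t/2}u-P_{t/2}(f+R)u\|_{H^m}\le Ct^J\|u\|_{H^{m+J}},\qquad R:=\sum_{1\le k<J}\frac{(t/2)^k}{k!}\mathrm{ad}_\Delta^kf\in\mathcal B_1.$$
Take $u=Be_y$ with $B\in\mathcal B_l$. By (2), the error is $O(t^{J/2-3m/4})$. Since $H^m\subset L^\infty$, for large $J$ we obtain
$$f(x)\langle B\rangle=\langle(f+R)B\rangle+O(t^A),\qquad f(y)\langle B\rangle=\langle B(f+R^*)\rangle+O(t^A),$$
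the second identity by transposition. Up to $O(t^A)$, multiplication by $f(x)$ therefore preserves $\langle\mathcal B_l\rangle$, and multiplication by $f(y)-f(x)$ maps it into $\langle\mathcal B_{l+1}\rangle$.

Embed $\mathcal M$ in $\mathbb R^N$, with nearest-point projection $\pi$. Taylor expansion of $z\mapsto a(x,\pi z)$ at $z=x$ gives
$$a(x,y)=\sum_{l\le|\alpha|<J}a_\alpha(x)(y-x)^\alpha+O(d^J)$$
with smooth $a_\alpha$. By (2), the remainder contributes $O(t^A)$ to $ap_t$ when $J$ is large. Apply the two multiplication rules to $p_t=\langle I\rangle$, where $I\in\mathcal B_0$. ∎

*Proof of Theorem 3.1.* Let $\varrho=D-d^2$. Choose a cutoff $\chi$ equal to $1$ near the diagonal, on whose support $\varrho$ is smooth, (1) holds, $|\varrho|\le d^2/2$ and $u_0\ge\frac12$. By (3), the remainder after $J$ terms in the expansion of $e^{-\varrho/4t}$ is at most $C(d^4/t)^Je^{d^2/8t}$. Hence
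$$k_t=\chi\gamma_t\sum_{i<J}\frac{(-\varrho/4t)^i}{i!}+O(t^{J-m/2}).$$
Inverting the series in (1) gives smooth $v_j$, with $v_0=1+O(d^2)$, such that $\chi\gamma_t=\chi\sum_{j<2J}t^jv_jp_t+O(t^{2J-m/2})$. Therefore
$$k_t-p_t=\sum_{i<J,\ j<2J}t^{j-i}a_{ij}\,p_t+O(t^{J-m/2}),$$
where the $a_{ij}$ are smooth, $a_{ij}=O(d^{4i})$, and $a_{00}=\chi v_0-1=O(d^2)$.

Fix $J\ge A+1+m/2$. Lemma 3.1, applied with $A+1+J$, gives $B_{00}\in\mathcal B_2$ and $B_{ij}\in\mathcal B_{4i}$ such that
$$k_t=\langle I+B\rangle+O(t^{A+1}),\qquad B:=\sum t^{j-i}B_{ij}.$$
The operator $B$ does not depend on $b$. By (2),
$$\|(I-\Pi)e_x\|_{H^a}\le e^{-t\Lambda/4}\|P_{t/4}\delta_x\|_{H^a}\le Ct^{b/4-a/2-m/4}.$$
For large $b$, replacing $e_x,e_y$ by $\Pi e_x,\Pi e_y$ thus changes both $\langle I\rangle$ and $\langle B\rangle$ by $O(t^{A+1})$.

A differential operator of order $k$ has norm $O(\Lambda^{k/2})$ from $E_\Lambda$ to $L^2$. So an element of $\mathcal B_l$ has norm at most
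$$C\sum_jt^j\Lambda^{\min(j,2j-l)/2}\le C(t\log(1/t))^{l/2}.$$
The $(0,0)$ term of $B$ is then $O(t\log(1/t))$, and each other term is $O(t^j(t\log^2(1/t))^i)$. As $k_t$ is symmetric, we may take $S_t=I+\frac12\Pi(B+B^*)\Pi$. ∎

*Proof of Theorem 3.2.* The estimator is ridge regression with kernel $k_t$ and ridge $\rho=(\lambda/\pi)^{m/2}n^{-3}\in[n^{-3},n^{-2}]$. Choose $A$ so that $t^A\le n^{-11}$. Then $[k_t]+\rho I\succeq\frac\rho2I$. By the resolvent identity, replacing $k_t$ with $q_t$ changes every prediction by at most $Cn^2\|k_t\|_\infty\rho^{-2}t^A\le Cn^{-2}$. It therefore suffices to treat $q_t$.

Draw $n+1$ examples and let $H=[q_t]([q_t]+\rho I)^{-1}$ be their hat matrix. Let $z_i$ be the unclipped prediction at $x_i$ from the other $n$ examples, and let $\ell_i=(y_i-\mathrm{clip}\,z_i)^2\le4$. The leave-one-out identity $y_i-(Hy)_i=(1-H_{ii})(y_i-z_i)$ implies $(1-H_{ii})^2\ell_i\le(y_i-(Hy)_i)^2$. Hence
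$$\ell_i\le(y_i-(Hy)_i)^2+8H_{ii}.$$
We have $\mathrm{tr}H\le\dim E_\Lambda$. By optimality of the ridge fit, every $u\in E_\Lambda$ satisfies
$$\sum_i(y_i-(Hy)_i)^2\le\sum_i(y_i-u(x_i))^2+\rho\|u\|_{q_t}^2.$$
Summing over $i$ and using exchangeability, the expected squared error is at most
$$\|u-f\|_{L^2(\nu)}^2+\frac{\rho\|u\|_{q_t}^2+8\dim E_\Lambda}{n+1}.$$
Take $u=\Pi_{\Lambda/b}f$. The first term is at most $C\Lambda^{-s}$. By (4), $\rho\|u\|_{q_t}^2\le2\rho L^2/t\le8L^2$. The claim follows from (2), since $\Lambda\asymp\lambda\log\lambda$. ∎

*Proof of Theorem 3.3.* Choose $A$ with $nt^A\to0$. Let $Q=(4\pi t)^{m/2}q_t$ and $\alpha_i=\beta_iy_i$. Fix a finite combination $u$ of eigenfunctions. For large $n$ it lies in $E_\Lambda$, and $\|u\|_Q^2=O(\lambda^{m/2})=o(n)$ by (4).

Write $\hat R$ for the empirical hinge risk. The KKT conditions give
$$nU\hat R(f_n)=\sum_{i=1}^n\beta_i-\alpha^\top[K_\lambda]\alpha.$$
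Since $0\le\beta_i\le U$, the Cauchy–Schwarz inequality gives
$$nU\hat R(u)\ge\sum_{i=1}^n\beta_i-\sum_i\alpha_iu(x_i)\ge\sum_{i=1}^n\beta_i-\alpha^\top[Q]\alpha-\tfrac14\|u\|_Q^2.$$
As $|\alpha|_1\le nU$, we get $\hat R(\mathrm{clip}f_n)\le\hat R(f_n)\le\hat R(u)+o(1)$. Moreover, $f_n$ is uniformly within $nUt^A$ of an element of $E_\Lambda$.

The clipped elements of $E_\Lambda$ form a bounded class of pseudo-dimension at most $\dim E_\Lambda=o(n)$. Their empirical and true hinge risks thus differ uniformly by $O(\sqrt{\dim E_\Lambda/n})=o(1)$ in expectation. So the expected hinge risk of $\mathrm{clip}f_n$ is asymptotically at most that of $u$. Such $u$ are dense in $C(\mathcal M)$, hence in $L^1(\nu)$, so the excess hinge risk tends to zero. The excess classification error is at most the excess hinge risk. ∎

## B Proofs for Section 4

### B.1 Proof of Proposition 4.1

By the Schur product theorem, $[K_\lambda]\succeq0$ implies $[K_{j\lambda}]\succeq0$ for all integers $j\ge1$. It therefore suffices to exclude $\lambda\in[\frac c2n^{1/m},cn^{1/m}]$. We will choose a large radius $R$, then a large constant $A$, and finally a small $c$.

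Use normal coordinates at a point of nonzero curvature. The squared distance $u(v,w)$ extends to a bounded holomorphic function on a polydisc of radius $r_0\le1$. Write $K=e^{-\lambda u}=\sum K_{\alpha\beta}v^\alpha w^\beta$, and let $K^{(k)}$ be the part with $|\alpha|,|\beta|\le k$. On the polydisc of radius $\ell\le r_0/2$, Cauchy's estimates give
$$|K-K^{(k)}|\le e^{C\lambda}(2\ell/r_0)^k.\tag{7}$$

**1. Reading polynomial coefficients from the sample.** Put $C_0=16m3^m$, $\ell=r_0/(2eC_0^2)$ and $\mathcal I=[-\ell,\ell]^m$. Let $q$ be a nonzero real polynomial of degree at most $k$. The Remez inequality [12] states that
$$\sup_{\mathcal I}|q|\le(4m|\mathcal I|/|E|)^k\sup_E|q|$$
for measurable $E\subset\mathcal I$. Hence $q$ or $-q$ is at least $(16m)^{-k}\sup_{\mathcal I}|q|$ on a quarter of $\mathcal I$.

These superlevel sets belong to a class of VC dimension at most $(k+1)^m$, and their $\nu$-mass is bounded below. Take $k=\lfloor c_1n^{1/m}\rfloor$ with $c_1$ small. By the $\varepsilon$-net theorem [8], the sample meets all of them with probability tending to one. We work on this event.

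The Bernstein–Walsh inequality in each variable, followed by Cauchy's estimate, bounds the coefficients of $q$:
$$|q_\alpha|\le3^{mk}\ell^{-|\alpha|}\sup_{[-\ell,\ell]^m}|q|.\tag{8}$$
This holds for any $k$ and $\ell$, and by duality for polynomials with values in a seminormed space. Thus $|q_\alpha|\le C_0^k\ell^{-|\alpha|}\max_{x_i\in\mathcal I}|q(x_i)|$. By Hahn–Banach, the functional $q\mapsto q_\alpha$ is represented by a real measure $\sigma_\alpha$ on the sample points in $\mathcal I$, of total variation at most $C_0^k\ell^{-|\alpha|}$.

**2. Positivity bounds the Taylor coefficients.** Suppose $[K_\lambda]\succeq0$, and let $J=\lceil A\lambda\rceil$. Decreasing $c$ makes $k/\lambda$ as large as we wish, so we may assume $J\le k$. Test positivity on $\sum_{|\alpha|\le J}a_\alpha\sigma_\alpha$ and use (7). The form
$$\mathcal Q(a):=\sum a_\alpha a_\beta K_{\alpha\beta}+\eta|a|^2,\qquad\eta:=(J+1)^m\ell^{-2J}e^{C\lambda-k},$$
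is then positive semidefinite. For small $c$, we have $\eta(J+1)^m\le(A+1)^{-J}\le\lambda^j/j!$ for all $j\le J$.

For $v\in[-1,1]^m$, take $a_\alpha=v^\alpha\mathbf 1_{|\alpha|=j}$. Lines through the origin are geodesics, so $K(\xi v,\zeta v)=e^{-\lambda|v|^2(\xi-\zeta)^2}$ for small $\xi,\zeta$. Reading off the coefficient of $\xi^j\zeta^j$ gives
$$\mathcal Q(a)\le\binom{2j}{j}\frac{(\lambda|v|^2)^j}{j!}+\frac{\lambda^j}{j!}\le\frac{2(4m\lambda)^j}{j!}.$$
Apply (8), with degree $j$ and $\ell=1$, to the polynomial $v\mapsto a$ in the seminorm $\sqrt{\mathcal Q}$. Its coefficients are the coordinate vectors. By Cauchy–Schwarz, with $C_1=4m9^m$,
$$|K_{\alpha\beta}|\le\frac{3(C_1\lambda)^{(|\alpha|+|\beta|)/2}}{\sqrt{|\alpha|!\,|\beta|!}}\qquad(|\alpha|,|\beta|\le J).$$
Since $\sum_jx^{j/2}/\sqrt{j!}\le\sqrt2e^x$, the polynomial $F:=K^{(J)}$ satisfies
$$|F(v,w)|\le6e^{C_1\lambda(|v|_1^2+|w|_1^2)}\quad\text{on }\mathbb C^{2m}.\tag{9}$$

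**3. The eikonal equation excludes zeros.** Choose real $v_0,w_0$, with coordinates at most $r_0/16$ in size, such that the curvature term $\mathrm{Rm}(v_0,w_0,w_0,v_0)$ is nonzero. Define polynomials in $z\in\mathbb C$ by
$$f=F(zv_0,zw_0),\qquad G=\tfrac1{2\lambda}(\partial_v\partial_wF)(zv_0,zv_0),$$
$$a=\tfrac1{4\lambda}\nabla_vF^\top\mathrm{adj}(G)\nabla_vF,\qquad b=f^2\det G,\qquad\mathcal E=f'b^2+f(a'b-ab'),$$
where $\nabla_vF$ is evaluated at $(zv_0,zw_0)$.

If $F$ is replaced by $K$, then $G$ is the metric tensor. The eikonal equation $|\nabla_vu|_g^2=4u$ then gives $a/b=\lambda u=-\log f$, so $\mathcal E=0$. For $F$ itself, (7) at radius $r_0/4$ and Cauchy's estimates therefore give $|\mathcal E|\le e^{C\lambda}2^{-J}$ on $|z|\le1$.

Let $R\ge3$. By (9), the functions $f,b,\mathcal E$ are bounded by $e^{C_R\lambda}$ on $|z|\le4R^2$, where $C_R$ does not depend on $A$. The three-circles theorem gives $|\mathcal E|\le e^{C_R\lambda}2^{-J/2}$ on $|z|\le2R$.

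We have $f(0)=b(0)=1$. Cartan's minimum modulus estimate [19, Chapter I, Theorem 11] thus provides a circle $|z|=R'\in[R,2R]$ on which $|fb^2|\ge e^{-C_R\lambda}$. The derivative $(a/b)'$ integrates to zero around this circle, so the number of zeros of $f$ inside it is
$$\frac1{2\pi i}\oint\frac{f'}f=\frac1{2\pi i}\oint\frac{\mathcal E}{fb^2}.$$
For $A$ large in terms of $R$, this is less than $1$ in modulus. Hence $f$ has no zeros in $|z|\le R$.

**4. Contradiction.** By (9), $\mathrm{Re}\log f\le C\lambda R^2$ on $|z|\le R$, with $C$ independent of $R$ and $A$. The Borel–Carathéodory inequality bounds the coefficient of $z^4$ in $\log f$ by $2C\lambda/R^2$. On the other hand, $\log f$ agrees to order $J\ge4$ with $-\lambda u(zv_0,zw_0)$, and
$$u(zv_0,zw_0)=z^2|v_0-w_0|^2-\tfrac13z^4\,\mathrm{Rm}(v_0,w_0,w_0,v_0)+O(z^5).$$
This is impossible when $R$ is large. ∎

### B.2 Proof of Proposition 4.2

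Embed $\mathcal M$ analytically in $\mathbb R^N$ by the Morrey–Grauert theorem, with nearest-point projection $\pi$. Extend $D$ near the diagonal by $D(\pi x,\pi y)+|(x-\pi x)-(y-\pi y)|^2$. The extension is analytic and symmetric, and its Hessian in $y$ is positive definite at $x=y\in\mathcal M$.

Let $\psi(z,\zeta)$ be the holomorphic extension of $-D$, and put $H=\partial_z\partial_\zeta\psi$ and $\phi(z)=\frac12\psi(z,\bar z)$. Symmetry gives $\overline{\psi(z,\bar w)}=\psi(w,\bar z)$, so $\phi$ is real. It vanishes on $\mathcal M$. At $(x,x)$ with $x\in\mathcal M$, the matrix $H$ equals the Hessian above.

Choose $r_1,a>0$ such that, on $B(x,10r_1)^2\subset\mathbb C^{2N}$ and uniformly in $x\in\mathcal M$, the function $\psi$ has bounded derivatives and $\mathrm{Re}\,h^\top H\bar h\ge2a|h|^2$. For $z,w$ in such a ball, integrating $H$ over a product of segments gives
$$\mathrm{Re}\,\psi(z,\bar w)-\phi(z)-\phi(w)\le-a|z-w|^2.\tag{10}$$
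Taking $w=\bar z$ shows that $\phi\ge0$.

**1. A global holomorphic kernel.** Let $W_\tau=\{z\in\mathbb C^N:\mathrm{dist}(z,\mathcal M)<\tau\}$. The squared distance to $\mathcal M$ is strictly plurisubharmonic near $\mathcal M$, so $W_\tau$ is pseudoconvex for small $\tau$.

Let $\chi$ be a radial cutoff, equal to $1$ up to radius $r_1$ and to $0$ beyond $2r_1$. Set $F(z,\zeta)=\chi(z-\zeta)e^{\lambda\psi(z,\zeta)}$. Since $D>0$ off the diagonal, there are $b>0$ and a small $\tau_0\le r_1$ such that $|\bar\partial F|\le Ce^{-b\lambda}$ on $W_{\tau_0}^2$ and $|F-K_\lambda|\le e^{-b\lambda}$ on $\mathcal M^2$.

On a bounded pseudoconvex domain, $\bar\partial v=\bar\partial F$ has a solution with $\|v\|_{L^2}\le C\|\bar\partial F\|_{L^2}$ [18]. On compact subsets, $|v|\le C(\|v\|_{L^2}+\|\bar\partial v\|_\infty)$. Thus $\tilde K=F-v$ is holomorphic, and $|\tilde K-F|\le Ce^{-b\lambda}$ on $W_{\tau_0/2}^2$. By averaging with its Hermitian transpose, we may assume $\tilde K(z,\bar w)=\overline{\tilde K(w,\bar z)}$.

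Fix a small $\tau\le\tau_0/8$ and let $W=W_{3\tau}$. Define
$$d\mu(w)=(\lambda/\pi)^N\det H(w,\bar w)\,e^{-2\lambda\phi(w)}dw,\qquad Tf(z)=\int_W\tilde K(z,\bar w)f(w)\,d\mu(w).$$
The operator $T$ is self-adjoint on $L^2(W,\mu)$, and its range consists of bounded holomorphic functions.

Choose a smooth $\beta:\mathbb C^N\to[0,1]$ that vanishes on $\mathcal M$ and equals $1$ outside $W_\tau$. Put $\phi_\delta=\phi+\delta\beta$ and $\|f\|_\delta=\sup_W|f|e^{-\lambda\phi_\delta}$. By (10), $\|(I-T)f\|_0\le C_2\|f\|_0$ for a constant $C_2\ge2$.

**2. Approximate reproduction.** We claim that, for some $\delta>0$, all large $\lambda$ and all bounded holomorphic $f$ on $W$,
$$\|(I-T)f\|_\delta\le\tfrac12\|f\|_\delta+Ce^{-\delta\lambda}\|f\|_0.\tag{11}$$
At points outside $W_\tau$, the second term suffices. Fix $z\in W_\tau$. Call an error *negligible* if it is $O(e^{-c\lambda}e^{\lambda\phi(z)}\|f\|_0)$ with $c>0$ independent of $\delta$.

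Let $\chi_1$ be a radial cutoff, equal to $1$ up to radius $\tau$ and supported within radius $2\tau$. For small $\eta\in\mathbb C^N$, set
$$\mathcal J(\eta)=(\lambda/\pi)^N\int\chi_1(w-z)\,e^{\lambda[\psi(z,\bar w+\eta)-\psi(w,\bar w+\eta)]}\det H(w,\bar w+\eta)\,f(w)\,dw.$$
By (10), $Tf(z)-\mathcal J(0)$ is negligible. Apart from the cutoff, derivatives of the integrand in $\eta$ equal its derivatives in $\bar w$. Integration by parts moves them onto $\chi_1$, where $|w-z|\ge\tau$. By (10), $\mathcal J(\eta)-\mathcal J(0)$ is therefore negligible when $|\eta|$ is a small enough multiple of $\tau^2$.

By the inverse function theorem, there is $\eta=O(\delta)$ such that $\zeta=\bar z+\eta$ satisfies $\partial_z\psi(z,\zeta)=2\partial\phi_\delta(z)$. With $h=w-z$, define
$$\tilde f(h)=f(z+h)e^{\lambda[\psi(z,\zeta)-\psi(z+h,\zeta)]},$$
$$Q_\eta(h)=\psi(z+h,\zeta+\bar h)-\psi(z,\zeta+\bar h)-\psi(z+h,\zeta)+\psi(z,\zeta)=h^\top H(z,\zeta)\bar h+O(|h|^3).$$
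The integrand of $\mathcal J(\eta)$ is $\chi_1e^{-\lambda Q_\eta}\tilde f\det H$. We have $|\tilde f(h)|\le\|f\|_\delta e^{\lambda\phi_\delta(z)+\lambda E(h)}$, where
$$E(h)=\phi_\delta(z+h)-\phi_\delta(z)-\mathrm{Re}[\psi(z+h,\zeta)-\psi(z,\zeta)].$$

The choice of $\eta$ removes the linear term of $E$. When $\delta=0$ we have $E=Q_0/2$, so in general $E=Q_0/2+O(\delta|h|^2)$. Put $q(h)=h^\top H(z,\bar z)\bar h$. Choose $\tau$ small, and then $\delta$ small. On $|h|\le2\tau$ we then have $E\le0.6q$, while $Q_\eta$ and $h^\top H(z,\zeta)\bar h$ have real parts at least $0.9q$.

Now replace $Q_\eta$ by its quadratic part, and $\det H$ by $\det H(z,\zeta)$. The resulting error is at most $\|f\|_\delta e^{\lambda\phi_\delta(z)}$ times
$$C\lambda^N\int(|h|+\lambda|h|^3)e^{-0.3\lambda q(h)}dh\le C\lambda^{-1/2}.$$
In the remaining integral, averaging over $h\mapsto e^{i\theta}h$ replaces $\tilde f$ by $\tilde f(0)=f(z)$. Since $\int e^{-\lambda h^\top H\bar h}dh=(\pi/\lambda)^N/\det H$, this term equals $f(z)$ up to a negligible error. Taking $\delta<c$ proves (11).

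Iterating (11) gives $\|(I-T)^Jf\|_\delta\le(2^{-J}+Ce^{-\delta\lambda}C_2^J)\|f\|_0$. As $\phi_\delta=0$ on $\mathcal M$, there is $\kappa>0$ such that
$$\sup_{\mathcal M}|(I-T)^Jf|\le2^{1-J}\|f\|_0\qquad\text{for }J\le\kappa\lambda.\tag{12}$$

**3. Interpolation on the sample.** Let $\varsigma=n^{-1/m}$. By union bounds, with probability tending to one, all sample points are at least $n^{-3}$ apart, and each ball of radius $\varsigma$ around a sample point contains at most $\log n$ of them. On this event, greedy coloring splits the sample into at most $\log n$ classes, each with pairwise distances greater than $\varsigma$.

Fix $i$ and a class. The class contains at most one point $y$ within $\varsigma/2$ of $x_i$. Remove that point and add $x_i$, obtaining a $\varsigma/2$-separated set $S$. Let $\omega(z)=\prod_{l=1}^N(\sin z_l/z_l)^{N+1}$. For a large constant $C_3$, the matrix $(\omega(C_3(x-x')/\varsigma))_{x,x'\in S}$ has unit diagonal and absolute off-diagonal row sums at most $\frac12$.

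Inverting this matrix gives an entire function that equals $1$ at $x_i$, vanishes on the rest of $S$, and is bounded by $2e^{C/\varsigma}$ on $W$. If a point $y\ne x_i$ was removed, multiply by $(z-y)\cdot(x_i-y)/|x_i-y|^2$. The product over all classes is an entire function $f_i$ with
$$f_i(x_j)=\delta_{ij},\qquad\|f_i\|_0\le\exp(Cn^{1/m}\log n).$$
Given $\theta>0$, a large enough constant in the proposition therefore ensures $\|f_i\|_0\le e^{\theta\lambda}$ and $n\le e^{\theta\lambda}$.

**4. Positivity.** Let $\alpha\in\mathbb R^n$ with $\alpha_i=|\alpha|_\infty=1$. Set $u=\sum_l\alpha_l\tilde K(\cdot,x_l)$, so that $\|u\|_0\le2n$ and $\sum_l\alpha_lTf(x_l)=\langle f,u\rangle_\mu$. The identity $I=T\sum_{j<J}(I-T)^j+(I-T)^J$ and (12) give, for bounded holomorphic $f$ and $J\le\kappa\lambda$,
$$\Big|\sum_l\alpha_lf(x_l)-\sum_{j<J}\langle(I-T)^jf,u\rangle_\mu\Big|\le2^{1-J}n\|f\|_0.\tag{13}$$

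First take $f=u$ and an odd $J\in[\kappa\lambda/2,\kappa\lambda]$. For odd $J$, we have $\sum_{j<J}x^j\ge\frac12$ for every real $x$. Since $T$ is self-adjoint, there is $\gamma>0$, independent of $\theta$, such that
$$\alpha^\top[K_\lambda]\alpha\ge\tfrac12\|u\|_{L^2(\mu)}^2-Cn^2e^{-\gamma\lambda}.\tag{14}$$

Next take $f=f_i$ and $J=\lceil3\theta\lambda\rceil$, where $4\theta\le\kappa$. The first sum in (13) equals $1$, and the right side is at most $\frac12$ for large $\lambda$. Also
$$\|(I-T)^jf_i\|_{L^2(\mu)}\le C\lambda^{N/2}C_2^je^{\theta\lambda}.$$
Hence $\|u\|_{L^2(\mu)}\ge e^{-C_4\theta\lambda}$ for large $\lambda$, with $C_4$ independent of $\theta$. Choosing $\theta$ with $(2C_4+2)\theta<\gamma$ makes the right side of (14) positive. ∎
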